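\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\def\X{{\mathcal X}}
\def\D{{\mathcal D}}
\def\Cc{{\mathcal C}}
\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\R{{\mathbb R}}
\def\bX{{\bf X}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{On minimax private classification in metric spaces under average smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary classification in a separable metric space from $n$ labelled observations, subject to $\alpha$-local differential privacy with $\alpha\le1$, and $N$ public unlabelled prototypes.
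We assume only the conditions under which Chaudhuri and Dasgupta analysed the nearest neighbour rule: the regression function differs from its \emph{average} over a ball of mass $s$ by $O(s^\theta)$, and a margin condition holds with exponent $\gamma$.
Nearest prototype rules have no uniform rate of convergence over this class.
In the first part of the paper, we use random walks on the prototypes to construct a system of cells, and we prove a dimension-free inequality by which the regression function can be recovered pointwise from its cell averages.
In the second part, we perturb these averages by Laplace noise.
In every separable metric space, the resulting non-interactive classifier has excess error probability of order
$(n\alpha^2)^{-\theta(1+\gamma)/(2\theta+2)}+N^{-\theta(1+\gamma)/(2\theta+1)}$,
up to a logarithmic factor in the second term only.
Both terms are shown to be unavoidable in Hilbert space, for all $\theta$ and $\gamma$.
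Thus, given enough prototypes, local privacy has the same cost as in Euclidean space.
On the other hand, no amount of private data yields a better rate than the labels of the prototypes would.
\end{abstract}

\section{Introduction}

Let $X$ be a random element of a separable metric space $(\X,\rho)$, with distribution $\mu$, and let $Y\in\{\pm1\}$ be its label.
A decision function $g\colon\X\to\{\pm1\}$ is judged by its \emph{error probability}
\[
L(g)=\PROB\{g(X)\ne Y\}.
\]
Write
\[
m(x)=\EXP\{Y\mid X=x\}
\]
for a Borel version, with values in $[-1,1]$, of the \emph{regression function}.
The smallest error probability $L^*$ belongs to the Bayes decision $g^*=\sign m$, where $\sign 0=1$, and
\begin{equation}\label{excess}
L(g)-L^*=\int\IND_{\{g(x)\ne g^*(x)\}}|m(x)|\,\mu(dx),
\end{equation}
see Theorem~2.2 in \cite{DeGyLu96}.
The distribution of $(X,Y)$ is unknown, and there are two independent samples,
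\[
\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}
\qquad\text{and}\qquad
\bX'_N=\{X'_1,\dots,X'_N\},
\]
of i.i.d.\ copies of $(X,Y)$ and of $X$, respectively.
The \emph{prototypes} $\bX'_N$ are public.
The labelled sample may only be accessed through a mechanism satisfying $\alpha$-local differential privacy (LDP).

This model is due to Gy\"orfi, Kroll and Walk \cite{GyKrWa26}.
They privatised the {\sc Proto-NN} rule of Gy\"orfi and Weiss \cite{GyWe21}, which takes a majority vote in each Voronoi cell of the prototypes, and they bounded its rate of convergence under a generalized Lipschitz condition.
They gave no lower bound, so the optimal choice of the mechanism remained open.
For $\X=\R^d$ more is known.
Berrett and Butucea \cite{BeBu19} found the minimax rate under H\"older smoothness and the strong density assumption, and private cubic partitions were studied further in \cite{BeGyWa21} and \cite{CsGyTaWa24}.
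Ma and Yang \cite{MaYa24} added a labelled public sample, and Bettinger, Portier and Saumard \cite{BePoSa26} obtained pointwise rates for the non-private {\sc Proto-NN} estimate.

Without privacy, the benchmark in general metric spaces is the analysis of the nearest neighbour rule by Chaudhuri and Dasgupta \cite{ChDa14}.
It does not need $m$ to be nearly constant on small balls.
It only needs $m(x)$ to be close to the average of $m$ over balls centred at $x$.
There are two obstacles to a private counterpart of this theory.
First, a rule which is constant on Voronoi cells cannot exploit such an assumption (Proposition~\ref{p:voronoi}).
Second, balls overlap.
In $\R^d$, Stone's lemma bounds the number of neighbourhoods to which one observation can belong, but in a general metric space there is no such bound; see Gy\"orfi et al.\ \cite{GyPeWaWe26} for a recent account.
A data holder who reports on all relevant balls must then add a large amount of noise.

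The aim of this paper is to determine the private minimax rate under the conditions of Chaudhuri and Dasgupta.
In Section~\ref{s:non-private} we build cells from the prototypes, and we prove a deterministic inequality which recovers a function from its averages over these cells (Theorem~\ref{t:sampling}).
In Section~\ref{s:private} we privatise the averages and bound the excess error probability in an arbitrary separable metric space (Theorem~\ref{t:upper}).
We then give lower bounds in both sample sizes (Theorem~\ref{t:lower}).
The bounds agree up to constants in $n\alpha^2$, and up to a logarithmic factor in $N$.
In particular, for every $\gamma>0$ we improve the polynomial private rate of \cite{GyKrWa26} by a power of $n$, under a weaker smoothness condition.
Section~\ref{s:proofs} contains the proofs.

\section{Classification from non-private cell averages}\label{s:non-private}

Let $S_{x,r}$ and $S^o_{x,r}$ be the closed and the open ball with centre $x$ and radius $r$.
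Put $H_x(r)=\mu(S_{x,r})$ and $\nu(A)=\int_Am\,d\mu$.
By separability, $\supp(\mu)$ has probability one.

We say that the \emph{average smoothness condition} holds, with $\theta>0$ and $c_0>0$, if
\begin{equation}\label{avg}
\left|m(x)-\frac{\nu(S_{x,r})}{\mu(S_{x,r})}\right|\le c_0\,\mu(S^o_{x,r})^\theta,
\qquad x\in\supp(\mu),\ r>0.
\end{equation}
The \emph{margin condition}, with $\gamma\ge0$ and $c^*>0$, requires that
\begin{equation}\label{margin}
\mu\{x:0<|m(x)|\le t\}\le c^*t^\gamma,\qquad 0<t\le1,
\end{equation}
cf.\ Audibert and Tsybakov \cite{AuTs07}.
Let $\Pc$ be the class of distributions of $(X,Y)$ satisfying \eqref{avg} and \eqref{margin}.
Under these conditions, with the set $\{m=0\}$ included in \eqref{margin}, Chaudhuri and Dasgupta \cite{ChDa14} proved that a suitably tuned nearest neighbour rule based on the raw data $\D_n$ has excess error probability
\begin{equation}\label{CD}
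O\Big(n^{-\frac{\theta(1+\gamma)}{2\theta+1}}\Big).
\end{equation}

The papers \cite{GyKrWa26} and \cite{GyWe21} assume that every $H_x$ is continuous and that a \emph{generalized Lipschitz condition} holds.
For a power modulus, this condition reads
\begin{equation}\label{genLip}
|m(x)-m(z)|\le c_0\,\mu(S_{x,\rho(x,z)})^\theta .
\end{equation}
Averaging over $z$ gives \eqref{avg}.
The converse fails already on the $d$-dimensional torus.
There, a smooth $m$ and a smooth positive density satisfy \eqref{avg} with $\theta=2/d$, whereas \eqref{genLip} with $\theta>1/d$ forces $m$ to be constant.
In infinite dimension the difference is much larger.
Our negative results concern the Hilbert space $\ell_2$, and they assume that the margin constant is not too small:
\begin{equation}\label{cstar}
c^*\ge(2/c_1)^\gamma,\qquad\text{where } c_1=\min\{1/2,\ c_04^{-\theta}/3\}.
\end{equation}

\begin{proposition}\label{p:voronoi}
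Let $\X=\ell_2$ and assume \eqref{cstar}.
There is a constant $c>0$ such that, for every $N$, some distribution in $\Pc$ with continuous $H_x$ has the following property.
Every decision function $g$ which is constant on the Voronoi cells of $N$ points of $\supp(\mu)$ satisfies $L(g)-L^*\ge c$.
\end{proposition}

Hence no way of labelling the Voronoi cells gives a uniform rate over $\Pc$.
We use different cells.
Two points will be regarded as close if random walks started from them have nearly the same terminal distribution.
The decision at $x$ will be the sign of a linear combination of cell averages, and the cells involved need not contain $x$.

\medskip\noindent
\emph{Parameters.}
Fix a real number $k\ge1$, which plays the part of the number of Voronoi cells in {\sc Proto-NN}.
Let $N\ge3$ and put
\begin{gather*}
J=\lceil\log_2\log_2N\rceil,\qquad T_j=32^{j+2}\quad(1\le j\le J),\qquad T_{J+1}=1,\\
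q_j=2^j,\qquad q_j'=\frac{q_j}{q_j-1},\qquad s_j=\frac{2^{-7j/\theta}}{k},\qquad \lambda_j=2^{-2^{j-2}}.
\end{gather*}
In $\{1,\dots,N\}$, fix disjoint blocks $V_{j,t}$ ($1\le j\le J+1$, $1\le t\le T_j$) and one further block $W$, all of size
\[
M=\big\lfloor N/(1+T_1+\dots+T_{J+1})\big\rfloor .
\]
Suppose that $M\ge1$, and set $M_j=\lceil Ms_j\rceil$.
Let $\Nc_{j,t}(x)\subset V_{j,t}$ index the $M_j$ nearest neighbours of $x$ among the prototypes of the block $V_{j,t}$, ties being broken by indices.
When an index $v$ is the argument of a function on $\X$, it stands for $X'_v$.

\medskip\noindent
\emph{Cells.}
For $j=J+1,J,\dots,1$, in this order, we define a finite set $\Cc_j$ and a map $\Psi_j$ from $\X$ to the probability vectors on $\Cc_j$.
To begin with, $\Cc_{J+1}=V_{J+1,1}$, and $\Psi_{J+1}(x)$ is the uniform distribution on $\Nc_{J+1,1}(x)$.
For $j\le J$ there are three steps.

\begin{enumerate}
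\item
Set $\Phi_{j,0}=\Psi_{j+1}$ and, for $t=1,\dots,T_j$,
\begin{align}
\Phi_{j,t}(x)&=\frac1{M_j}\sum_{v\in\Nc_{j,t}(x)}\Phi_{j,t-1}(v),\label{Phi}\\
d_{j,t}(x,z)&=\|\Phi_{j,t-1}(x)-\Phi_{j,t-1}(z)\|_{q_j'}.\nonumber
\end{align}
The pseudometric $d_{j,t}$ does not depend on the prototypes in $V_{j,t}$.

\item
For $v\in V_{j,t}$, let $B(v)\subset\X$ be the closed $d_{j,t}$-ball around $X'_v$ whose radius $R(v)$ is the smallest for which the ball contains at least $M_j/2$ prototypes of $V_{j,t}$.
Go through $V_{j,t}$ in order of increasing $R(v)$, and retain $v$ if $d_{j,t}(v,u)>R(v)+R(u)$ for every $u\in V_{j,t}$ retained before.
The retained balls are pairwise disjoint.
If $v$ is retained, put $A(v)=B(v)$.
Otherwise put $A(v)=B(u)$ for the first retained $u$ violating the inequality.
Since then $R(u)\le R(v)$, in both cases
\begin{equation}\label{3R}
d_{j,t}(v,z)\le3R(v),\qquad z\in A(v).
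\end{equation}
Let $\Cc_j$ be the list, indexed by the retained $v$, of the balls retained for $t=1,\dots,T_j$.
These are the \emph{cells of level $j$}.

\item
Start a random walk at $v_{T_j+1}=x$, and for $t=T_j,\dots,1$ choose $v_t$ uniformly from $\Nc_{j,t}(v_{t+1})$.
Let $\tau$ be independent of the walk and uniform on $\{1,\dots,T_j\}$.
Then $\Psi_j(x)$ is the distribution of the cell $A(v_\tau)$.
\end{enumerate}

Put $\Cc=\Cc_1\cup\dots\cup\Cc_J$.
Every point of $\X$ lies in at most $T_j$ cells of level $j$.
There are at most $2T_j/s_j$ such cells, so that $|\Cc|=O(k(\log N)^{5+7/\theta})$.
The block $W$ has not been used so far.
For $A\in\Cc$, set
\[
W_A=\{u\in W:X'_u\in A\},\qquad \mu_W(A)=|W_A|/M.
\]

\medskip\noindent
\emph{Recovery from cell averages.}
Let $f\in\R^N$ be a function of the prototypes.
Let $a\in\R^{\Cc}$, and write $a^{(j)}$ for its restriction to $\Cc_j$.
The quantities
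\begin{align*}
\delta_j(f)&=\max_{t\le T_j}\ \max_{v\le N}\bigg|f(v)-\frac1{M_j}\sum_{u\in\Nc_{j,t}(v)}f(u)\bigg|,\\
\eta_j(f,a)&=\max_{A\in\Cc_j}\bigg|a_A-\frac1{|W_A|}\sum_{u\in W_A}f(u)\bigg|
\end{align*}
measure how far $f$ is from its nearest neighbour averages, and how far $a$ is from the cell averages of $f$.
Define
\[
D(f,a)=\sum_{j=1}^{J+1}2^jT_j\delta_j(f)+\sum_{j=1}^J2^j\eta_j(f,a),
\qquad
\|a\|_\lambda^2=\sum_{j=1}^J\lambda_j^2\|a^{(j)}\|_2^2 .
\]

\begin{theorem}\label{t:sampling}
Let $X'_1,\dots,X'_N$ be arbitrary points of $\X$ for which no $W_A$ is empty.
Then, for all $f$ and $a$,
\begin{equation}\label{sampling}
\|f\|_\infty\le3D(f,a)+3\|a\|_\lambda .
\end{equation}
Moreover, for every $v\le N$ there is a vector $w(v)\in\R^{\Cc}$ such that
\begin{equation}\label{w1}
|f(v)-\langle w(v),a\rangle|\le3D(f,a)\qquad\text{for all $f$ and $a$,}
\end{equation}
and
\begin{equation}\label{w2}
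\sum_{j=1}^J\lambda_j^{-2}\|w^{(j)}(v)\|_2^2\le9 .
\end{equation}
\end{theorem}

To be definite, let $w(v)$ be the unique minimiser of the left-hand side of \eqref{w2} subject to \eqref{w1}.
This is a finite-dimensional convex programme involving only the prototypes.
For $x\in\X$, put
\[
\overline w(x)=\frac1{M_1}\sum_{v\in\Nc_{1,1}(x)}w(v).
\]
With $\nu_n(A)=\frac1n\sum_{i=1}^nY_i\IND_{\{X_i\in A\}}$, the non-private classification rule is
\begin{equation}\label{gn}
g_n(x)=\sign\sum_{A\in\Cc}\overline w_A(x)\frac{\nu_n(A)}{\mu_W(A)} .
\end{equation}
Its rate of convergence is the case $\alpha=\infty$ of Theorem~\ref{t:upper} below.

\medskip\noindent
{\sc Remark 1.}
The coefficients in \eqref{sampling} depend neither on the space nor on $N$.
The overlap $T_j$ and the inverse mass $1/s_j$ of the cells grow exponentially in $j$, while the weights $\lambda_j$ in \eqref{w2} decay doubly exponentially.
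This is why the noise from all levels will add up to a constant multiple of the noise from a single histogram with $k$ cells.

\medskip\noindent
{\sc Remark 2.}
Several ingredients are classical.
Step~2 is a Vitali selection among balls of prescribed mass, as in the density nets of \cite{ChDiGu06}.
The proof uses Pisier's principle \cite{Pis75} that a bounded martingale in a uniformly convex space has few large increments.
Its application to the terminal distribution of a walk was suggested by the entropy method for harmonic functions, see \cite{BeDuKoYa15}.
The passage from \eqref{sampling} to linear weights is the duality argument of optimal recovery, see Donoho \cite{Don94} and, for a single functional under LDP, Rohde and Steinberger \cite{RoSt20}.

\section{Classification from privatised cell averages}\label{s:private}

In a local privacy mechanism, the $i$-th data holder releases a random element $Z_i$ drawn from a Markov kernel $Q_i(\cdot\mid X_i,Y_i)$.
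The mechanism satisfies $\alpha$-LDP if
\[
Q_i(E\mid x,y)\le e^\alpha Q_i(E\mid x',y')
\]
for all $i$, all events $E$ and all pairs $(x,y)$, $(x',y')$.
The kernels may depend on the prototypes.
The mechanism is \emph{sequentially interactive} if $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$, and \emph{non-interactive} otherwise.

We apply the non-interactive Laplace perturbation of \cite{BeBu19} and \cite{GyKrWa26} to the cells of Section~\ref{s:non-private}, with a noise level depending on $j$:
\begin{equation}\label{mech}
Z_{i,A}=Y_i\IND_{\{X_i\in A\}}+\sigma_j\epsilon_{i,A},
\qquad
\sigma_j=\frac{2\sqrt2\cdot2^jT_j}{\alpha},
\qquad A\in\Cc_j,\ j\le J.
\end{equation}
Here the $\epsilon_{i,A}$ are independent, with density $e^{-\sqrt2|z|}/\sqrt2$.
For $\alpha=\infty$ no noise is added.
Put $\widetilde\nu_n(A)=\frac1n\sum_{i=1}^nZ_{i,A}$ and
\[
\widetilde m_n(x)=\sum_{A\in\Cc}\overline w_A(x)\frac{\widetilde\nu_n(A)}{\mu_W(A)},
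\qquad
\widetilde g_n(x)=\sign\widetilde m_n(x).
\]
If $M=0$ or some $W_A$ is empty, this sum and the one in \eqref{gn} are replaced by zero.

\begin{theorem}\label{t:upper}
Let $\X$ be a separable metric space, $n\ge1$, $N\ge3$, $k\ge1$ and $0<\alpha\le\infty$.
Put $\kappa=18+7/\theta$ and
\[
\varepsilon=k^{-\theta}+\sqrt{\frac kn}+\frac{k}{\sqrt{n\alpha^2}}+\sqrt{\frac{k(\log N)^\kappa}{N}} .
\]
The mechanism \eqref{mech} satisfies $\alpha$-LDP.
Under \eqref{avg}, for every $p\ge2$ and every $x\in\supp(\mu)$,
\begin{equation}\label{pointwise}
\EXP\big\{\min(|\widetilde m_n(x)-m(x)|,1)^p\big\}\le C\varepsilon^p,
\end{equation}
where $C$ depends only on $\theta$, $c_0$ and $p$.
If \eqref{margin} holds as well, then
\begin{equation}\label{risk}
\EXP\{L(\widetilde g_n)\}-L^*\le C'\varepsilon^{1+\gamma},
\end{equation}
where $C'$ depends only on $\theta$, $c_0$, $\gamma$ and $c^*$.
\end{theorem}

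The second of our lower bounds does not need privacy to be local.
Suppose that a trusted curator sees $\D_n$ and $\bX'_N$ and releases a random element $Z$.
The release is \emph{$\alpha$-differentially private} if, for every value of the prototypes, changing one pair in $\D_n$ changes the probability of any event for $Z$ by a factor of at most $e^\alpha$.
The output $Z=(Z_1,\dots,Z_n)$ of an $\alpha$-LDP mechanism has this property.
A classifier based on $Z$ may use the prototypes freely.

\begin{theorem}\label{t:lower}
Let $\X=\ell_2$, $\theta>0$ and $\gamma\ge0$, and assume \eqref{cstar}.
There is a constant $c>0$, depending only on $\theta$, $c_0$ and $\gamma$, such that the following holds for all $n\ge1$ and $N\ge3$.
\begin{enumerate}
\item[(i)]
If $\alpha\le1$ and $n\alpha^2\ge1$, then every classifier $g$ based on a sequentially interactive $\alpha$-LDP mechanism satisfies
\[
\sup_{\Pc}\big(\EXP\{L(g)\}-L^*\big)\ge c\,(n\alpha^2)^{-\frac{\theta(1+\gamma)}{2\theta+2}} .
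\]
\item[(ii)]
If $\alpha<\infty$, then every classifier $g$ based on an $\alpha$-differentially private release satisfies
\[
\sup_{\Pc}\big(\EXP\{L(g)\}-L^*\big)\ge c\,N^{-\frac{\theta(1+\gamma)}{2\theta+1}} .
\]
\end{enumerate}
Both bounds remain valid for the subclass of $\Pc$ in which every $H_x$ is continuous and $\mu\{m=0\}=0$.
\end{theorem}

Let $\mathcal R_\X(n,N,\alpha)$ be the infimum of $\sup_\Pc(\EXP\{L(g)\}-L^*)$ over all sequentially interactive $\alpha$-LDP mechanisms and all classifiers based on them.
For $\alpha\le1$, the second term of $\varepsilon$ is at most the third.
The choice
\[
k=\max\Big\{1,\ \min\Big\{(n\alpha^2)^{\frac1{2\theta+2}},\ \big(N/(\log N)^\kappa\big)^{\frac1{2\theta+1}}\Big\}\Big\}
\]
in Theorem~\ref{t:upper}, together with Theorem~\ref{t:lower}, gives the minimax rate.

\begin{cor}\label{c:minimax}
Let $\alpha\le1$, $n\alpha^2\ge1$ and $N\ge3$.
In every separable metric space,
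\[
\mathcal R_\X(n,N,\alpha)\le C\bigg[(n\alpha^2)^{-\frac{\theta(1+\gamma)}{2\theta+2}}+\Big(\frac{N}{(\log N)^\kappa}\Big)^{-\frac{\theta(1+\gamma)}{2\theta+1}}\bigg],
\]
and the bound is achieved without interaction.
Under \eqref{cstar},
\[
\mathcal R_{\ell_2}(n,N,\alpha)\ge c\bigg[(n\alpha^2)^{-\frac{\theta(1+\gamma)}{2\theta+2}}+N^{-\frac{\theta(1+\gamma)}{2\theta+1}}\bigg].
\]
The constants $c,C>0$ depend only on $\theta$, $c_0$, $\gamma$ and $c^*$.
\end{cor}

\noindent
{\sc Remark 3.}
Put $N^*=(n\alpha^2)^{(2\theta+1)/(2\theta+2)}$, which is $o(n)$.
If $N/(\log N)^\kappa\ge N^*$, then the minimax rate in $\ell_2$ is exactly
\begin{equation}\label{rate}
(n\alpha^2)^{-\frac{\theta(1+\gamma)}{2\theta+2}} ,
\end{equation}
whereas \eqref{rate} is unattainable if $N=o(N^*)$.
For $\theta=\beta/d$, \eqref{rate} is the rate found by Berrett and Butucea \cite{BeBu19} for $\beta$-H\"older regression functions on $[0,1]^d$ under the strong density assumption.
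For $\theta=1/d$ and fixed $\alpha$ it equals $n^{-\frac{1+\gamma}{2(d+1)}}$.
This should be compared with $n^{-\frac{1+\gamma}{2(d+1+\gamma)}}$, obtained in \cite{GyKrWa26} under the stronger condition \eqref{genLip} and with fewer prototypes.

\medskip\noindent
{\sc Remark 4.}
The bound in Theorem~\ref{t:lower}(ii) is the non-private rate \eqref{CD} at sample size $N$, whatever the values of $n$ and $\alpha$.
So a private classifier needs as many unlabelled public points as the nearest neighbour rule needs labelled ones.
For VC classes the situation is different: Alon, Bassily and Moran \cite{AlBaMo19} showed that there the public sample can be quadratically smaller in the inverse accuracy.
The closest lower bound known to us is that of Bassily et al.\ \cite{BaChMoNiUlWu20}, who ruled out such a saving for private query release.

\medskip\noindent
{\sc Remark 5.}
The rule $\widetilde g_n$ depends on $\theta$, but not on $c_0$, $\gamma$ or $c^*$.
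The constants in its construction are very large, and $\kappa$ has not been optimised.
We do not know whether the logarithmic factor in Corollary~\ref{c:minimax} can be removed.
We do not claim that $\widetilde g_n$ is universally consistent, and our results say nothing about the rate conjectured in \cite{GyKrWa26} for {\sc Proto-NN} itself under \eqref{genLip}.

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:sampling}}

For $1<r\le2$, the uniform convexity inequality of Ball, Carlen and Lieb \cite{BaCaLi94} states that
\[
\tfrac12\big(\|x+y\|_r^2+\|x-y\|_r^2\big)\ge\|x\|_r^2+(r-1)\|y\|_r^2 .
\]
Let $h(y)\ge0$ be the difference between $\|x+y\|_r^2$ and its first order Taylor approximation at $y=0$.
Applied to $x+y/2$ and $y/2$, the inequality gives $h(y)\ge2h(y/2)+(r-1)\|y\|_r^2/2$.
Iteration yields $h(y)\ge(r-1)\|y\|_r^2$.
Hence every bounded random vector $\xi$ satisfies
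\begin{equation}\label{uc}
(r-1)\,\EXP\|\xi-\EXP\xi\|_r^2\le\EXP\|\xi\|_r^2-\|\EXP\xi\|_r^2 .
\end{equation}
In this subsection the prototypes are fixed, and expectations refer to the random walk and to $\tau$.

\begin{lemma}\label{l:radius}
For the walk of level $j$, started at any point,
\[
\EXP R(v_\tau)\le4\sqrt{q_j/T_j}=4^{-j}/8 .
\]
\end{lemma}

\begin{proof}
We drop the index $j$.
Put $\xi_t=\Phi_t(v_{t+1})$ for $0\le t\le T$.
By \eqref{Phi},
\[
\EXP\{\xi_{t-1}\mid v_{t+1}\}=\xi_t,\qquad 1\le t\le T.
\]
Apply \eqref{uc} conditionally on $v_{t+1}$, with $r=q'$, so that $r-1=1/(q-1)$.
The right-hand sides telescope, and $\xi_0$ is a probability vector.
Therefore
\begin{equation}\label{qv}
\sum_{t=1}^T\EXP\|\xi_{t-1}-\xi_t\|_{q'}^2\le(q-1)\,\EXP\|\xi_0\|_{q'}^2\le q .
\end{equation}
Given $v_{t+1}$, let $u_t$ be an independent copy of $v_t$.
By Markov's inequality, at least half of the prototypes indexed by $\Nc_t(v_{t+1})$ lie within $d_t$-distance $2\EXP\{d_t(v_t,u_t)\mid v_t,v_{t+1}\}$ of $v_t$.
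The definition of $R$ and the triangle inequality give
\[
\EXP R(v_t)\le2\,\EXP d_t(v_t,u_t)\le4\,\EXP\|\xi_{t-1}-\xi_t\|_{q'} .
\]
Now average over $t$, and use the Cauchy--Schwarz inequality and \eqref{qv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sampling}]
Fix $f$ and $a$, and write $\delta_j$, $\eta_j$ for $\delta_j(f)$, $\eta_j(f,a)$.
Let $a^{(J+1)}$ be the restriction of $f$ to $\Cc_{J+1}=V_{J+1,1}$, and put
\[
e_j=\max_{v\le N}\big|f(v)-\langle\Psi_j(v),a^{(j)}\rangle\big|,\qquad 1\le j\le J+1 .
\]
Then $e_{J+1}=\delta_{J+1}$.
We first show that, for $j\le J$,
\begin{equation}\label{rec}
e_j\le2e_{j+1}+2T_j\delta_j+\eta_j+\tfrac38\,4^{-j}\|a^{(j+1)}\|_{q_j}.
\end{equation}

Induction on $t$, based on \eqref{Phi} and the definition of $\delta_j$, gives
\begin{equation}\label{Phiapprox}
\big|f(v)-\langle\Phi_{j,t}(v),a^{(j+1)}\rangle\big|\le e_{j+1}+t\delta_j,
\qquad v\le N,\ 0\le t\le T_j .
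\end{equation}
Let $v\in V_{j,t}$ and $u\in W_{A(v)}$.
Apply \eqref{Phiapprox} with $t-1$ at both $v$ and $u$.
By H\"older's inequality and \eqref{3R},
\[
|f(v)-f(u)|\le2e_{j+1}+2(t-1)\delta_j+3R(v)\|a^{(j+1)}\|_{q_j}.
\]
Averaging over $u$, we get
\begin{equation}\label{cell}
|f(v)-a_{A(v)}|\le2e_{j+1}+2(t-1)\delta_j+\eta_j+3R(v)\|a^{(j+1)}\|_{q_j}.
\end{equation}
Now start the walk of level $j$ at an arbitrary prototype $v$.
Each step changes the expected value of $f$ by at most $\delta_j$, so
\[
|f(v)-\EXP f(v_t)|\le(T_j-t+1)\delta_j .
\]
Moreover, $\langle\Psi_j(v),a^{(j)}\rangle=\EXP a_{A(v_\tau)}$.
Apply \eqref{cell} at $v_t$ and average over $t$.
Since $(T_j-t+1)+2(t-1)\le2T_j$, Lemma~\ref{l:radius} yields \eqref{rec}.

Next we bound the last term of \eqref{rec}.
For $q\ge2$ and any vector $b$, the inequality $\|b\|_q^q\le\|b\|_\infty^{q-2}\|b\|_2^2$ implies
\[
\|b\|_q\le2\big(\|b\|_\infty+2^{-q/2}\|b\|_2\big).
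\]
For $j<J$ we have $2^{-q_j/2}=\lambda_{j+1}$ and $\|a^{(j+1)}\|_\infty\le\|f\|_\infty+\eta_{j+1}$.
Thus
\[
\|a^{(j+1)}\|_{q_j}\le2\big(\|f\|_\infty+\eta_{j+1}+\|a\|_\lambda\big).
\]
With $\eta_{J+1}=0$ this also holds for $j=J$, because $q_J\ge\log_2N$ and hence
$\|a^{(J+1)}\|_{q_J}\le N^{1/q_J}\|f\|_\infty\le2\|f\|_\infty$.
Iterating \eqref{rec}, we obtain
\begin{align*}
e_1&\le2^J\delta_{J+1}+\sum_{j=1}^J2^{j-1}(2T_j\delta_j+\eta_j)
+\frac38\sum_{j=1}^J2^{-j}\big(\|f\|_\infty+\eta_{j+1}+\|a\|_\lambda\big)\\
&\le D(f,a)+\tfrac38\|f\|_\infty+\tfrac38\|a\|_\lambda .
\end{align*}
Since $\Psi_1(v)$ is a probability vector and $\lambda_1=2^{-1/2}$,
\[
\|f\|_\infty\le e_1+\|a^{(1)}\|_\infty\le e_1+\sqrt2\,\|a\|_\lambda .
\]
Consequently $\frac58\|f\|_\infty\le D(f,a)+(\sqrt2+\frac38)\|a\|_\lambda$, which implies \eqref{sampling}.

For the second assertion, fix $v$ and let $E=\R^N\times\R^\Cc$.
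On $E\times E$, consider the seminorm
\[
\big((f,a),(f',a')\big)\mapsto3D(f,a)+3\|a'\|_\lambda .
\]
By \eqref{sampling}, it dominates the linear functional $f(v)$ on the diagonal.
A Hahn--Banach extension gives linear functionals $F_1$ and $F_2$ on $E$ with
\[
f(v)=F_1(f,a)+F_2(f,a),\qquad |F_1(f,a)|\le3D(f,a),\qquad |F_2(f,a)|\le3\|a\|_\lambda .
\]
The last bound means that $F_2(f,a)=\langle w(v),a\rangle$ for a vector $w(v)$ satisfying \eqref{w2}.
The bound on $F_1$ is then \eqref{w1}.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

The following estimate is essentially contained in \cite{ChDa14}.

\begin{lemma}\label{l:nn}
Assume \eqref{avg}, and fix $y\in\supp(\mu)$ and $1\le l\le M$.
Let $\overline m(y)$ be the mean of $m$ over the $l$ nearest neighbours of $y$ among $M$ i.i.d.\ copies of $X$.
Then, for $\Lambda>0$,
\[
\PROB\Big\{|\overline m(y)-m(y)|>c_0(2l/M)^\theta+\sqrt{2\Lambda/l}\Big\}\le e^{-l/4}+2e^{-\Lambda}.
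\]
\end{lemma}

\begin{proof}
The distribution of $\overline m(y)$ does not change if ties are broken by independent uniform marks instead of indices, because the sample sorted by its marks is again i.i.d.
To a point at distance $r$ from $y$ with mark $\zeta$, assign
\[
U=\mu(S^o_{y,r})+\zeta\,\mu(S_{y,r}\setminus S^o_{y,r}).
\]
These variables are i.i.d.\ uniform on $[0,1]$, and almost surely they induce the nearest neighbour order.
Let $U_{(l+1)}$ be the $(l+1)$-st smallest of them, with $U_{(M+1)}=1$.
Chernoff's bound gives $\PROB\{U_{(l+1)}>2l/M\}\le e^{-l/4}$.

Given $U_{(l+1)}=u$, the $l$ nearest neighbours, in random order, are i.i.d.\ with the distribution of $X$ given $U<u$.
This distribution is the point mass at $y$, or $\mu$ itself if $u=1$, or a mixture of $\mu(\cdot\mid S^o_{y,r})$ and $\mu(\cdot\mid S_{y,r})$ for some $r>0$ with $\mu(S^o_{y,r})\le u$.
Open balls and $\X$ are increasing unions of closed balls.
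So in all cases \eqref{avg} shows that the mean of $m$ under this distribution is within $c_0u^\theta$ of $m(y)$.
Hoeffding's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
A change of $(X_i,Y_i)$ moves the vector $(Y_i\IND_{\{X_i\in A\}})_{A\in\Cc_j}$ by at most $2T_j$ in $\ell_1$-norm.
Hence the logarithm of the density of $Z_i$ changes by at most
\[
\sum_{j=1}^J\frac{2\sqrt2\,T_j}{\sigma_j}=\alpha\sum_{j=1}^J2^{-j}\le\alpha ,
\]
which proves $\alpha$-LDP.

Fix $x\in\supp(\mu)$ and $p\ge2$, and put $\Lambda=(p+2)\log N$.
In the proof of \eqref{pointwise}, $c$ and $C$ denote positive constants depending only on $\theta$, $c_0$ and $p$.
We may assume that $\varepsilon$ is smaller than such a constant, since otherwise \eqref{pointwise} is trivial.
Then $k\le n$.
Since $2^J\le2\log_2N$, we also have
\begin{equation}\label{sizes}
M\ge\frac{cN}{(\log N)^5},\qquad s_{J+1}\ge\frac{c}{k(\log N)^{7/\theta}},\qquad Ms_{J+1}\ge128\Lambda .
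\end{equation}

\medskip\noindent
\emph{A good event for the prototypes.}
Let $G$ be the event on which the following three statements hold.
\begin{enumerate}
\item[(a)]
For every block $V_{j,t}$ and every $y\in\{x,X'_1,\dots,X'_N\}$,
\[
\bigg|m(y)-\frac1{M_j}\sum_{u\in\Nc_{j,t}(y)}m(X'_u)\bigg|\le c_0(4s_j)^\theta+2\sqrt{\frac{\Lambda}{Ms_j}} .
\]
\item[(b)]
Every cell $A$ of level $j$ has $\mu(A)\ge s_j/16$.
\item[(c)]
Every cell $A$ satisfies
\[
\mu_W(A)\ge\frac{\mu(A)}2,\qquad
\bigg|\frac1M\sum_{u\in W_A}m(X'_u)-\nu(A)\bigg|\le2\sqrt{\frac{\mu(A)\Lambda}{M}} .
\]
\end{enumerate}

For (a), condition on $y$ and apply Lemma~\ref{l:nn}, noting that $Ms_j\le M_j\le2Ms_j$.
If $y=X'_v$ with $v\in V_{j,t}$, first replace $X'_v$ in the block by an independent copy.
This changes the average by at most $2/M_j$, which is absorbed by the last term in (a).
Thus each inequality in (a) fails with probability at most $3e^{-\Lambda}$.

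For (b), fix $v\in V_{j,t}$, and condition on $X'_v$ and on the blocks which determine $d_{j,t}$.
Let $r^*$ be the smallest radius for which the closed $d_{j,t}$-ball around $X'_v$ has mass at least $s_j/16$.
The open ball of radius $r^*$ has mass at most $s_j/16$.
If $\mu(B(v))<s_j/16$, then $R(v)<r^*$, so this open ball contains at least $M_j/2-1\ge M_j/4$ of the other prototypes of $V_{j,t}$.
Their number is binomial with mean at most $M_j/16$.
By Chernoff's bound, the probability of this is at most $(e/4)^{M_j/4}\le e^{-\Lambda}$.

For (c), condition on all blocks except $W$, which fixes the cells.
If (b) holds, then $M\mu(A)\ge8\Lambda$.
By the inequalities of Chernoff and Bernstein, (c) then fails for a given cell with probability at most $3e^{-\Lambda}$.

There are at most $N$ blocks and at most $N$ balls $B(v)$.
The union bound gives
\begin{equation}\label{bad}
\PROB\{G^c\}\le CN^2e^{-\Lambda}=CN^{-p}\le C\varepsilon^p .
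\end{equation}

\medskip\noindent
\emph{The approximation error.}
From now on, condition on prototypes belonging to $G$.
No $W_A$ is empty, so Theorem~\ref{t:sampling} applies.
Take
\[
f(v)=m(X'_v),\qquad a_A=\nu(A)/\mu_W(A).
\]
Statement (a) bounds $\delta_j(f)$, while (b) and (c) give $\eta_j(f,a)\le16\sqrt{\Lambda/(Ms_j)}$.
Since $2^jT_j\le2^{10}\,64^j$ and $64^js_j^\theta=2^{-j}k^{-\theta}$, it follows from \eqref{sizes} that
\begin{align*}
D(f,a)&\le C\sum_{j=1}^{J+1}64^j\bigg(s_j^\theta+\sqrt{\frac{\Lambda}{Ms_j}}\bigg)\\
&\le Ck^{-\theta}+C(\log N)^6\sqrt{\frac{k(\log N)^{6+7/\theta}}{N}}\le C\varepsilon .
\end{align*}
Average \eqref{w1} over $v\in\Nc_{1,1}(x)$ and use (a) with $y=x$.
This gives
\begin{equation}\label{bias}
|m(x)-\langle\overline w(x),a\rangle|\le C\varepsilon .
\end{equation}

\medskip\noindent
\emph{The estimation error.}
Put $b_A=\overline w_A(x)/\mu_W(A)$ and $\varphi=\sum_{A\in\Cc}b_A\IND_A$.
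Then
\[
\widetilde m_n(x)-\langle\overline w(x),a\rangle=I_n+I_n',
\]
where
\[
I_n=\frac1n\sum_{i=1}^n\Big(Y_i\varphi(X_i)-\int\varphi\,d\nu\Big),
\qquad
I_n'=\frac1n\sum_{i=1}^n\sum_{j=1}^J\sum_{A\in\Cc_j}\sigma_jb_A\epsilon_{i,A}.
\]
By \eqref{w2} and convexity, $\|\overline w^{(j)}(x)\|_2\le3\lambda_j$.
Together with (b) and (c), this yields
\[
\|b^{(j)}\|_2\le\frac{96\lambda_j}{s_j},\qquad
\bigg(\sum_{A\in\Cc_j}b_A^2\,\mu(A)\bigg)^{1/2}\le\frac{24\lambda_j}{\sqrt{s_j}} .
\]
A point lies in at most $T_j$ cells of level $j$, and $\sum_{j\ge1}z^j\lambda_j<\infty$ for every $z>0$.
Therefore
\begin{gather*}
\|\varphi\|_\infty\le C\sum_{j=1}^J\frac{T_j\lambda_j}{s_j}\le Ck,
\qquad
\|\varphi\|_{L_2(\mu)}\le C\sum_{j=1}^J\lambda_j\sqrt{\frac{T_j}{s_j}}\le C\sqrt k,\\
\sum_{j=1}^J\sigma_j\|b^{(j)}\|_2\le\frac{Ck}{\alpha}.
\end{gather*}
For independent centred random variables $\xi_i$, Rosenthal's inequality states that
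\[
\EXP\Big|\sum_i\xi_i\Big|^p\le C_p\Big(\sum_i\EXP\xi_i^2\Big)^{p/2}+C_p\sum_i\EXP|\xi_i|^p .
\]
Since $k\le n$ and $p\ge2$, it gives, on $G$,
\begin{align*}
\EXP\{|I_n|^p\mid\bX'_N\}&\le C\big((k/n)^{p/2}+(k/n)^{p-1}\big)\le C(k/n)^{p/2},\\
\EXP\{|I'_n|^p\mid\bX'_N\}&\le C\bigg(\frac1n\sum_{j=1}^J\sigma_j^2\|b^{(j)}\|_2^2\bigg)^{p/2}\le C\bigg(\frac{k}{\sqrt{n\alpha^2}}\bigg)^p .
\end{align*}
These bounds, \eqref{bad} and \eqref{bias} prove \eqref{pointwise}.

\medskip\noindent
\emph{The error probability.}
Take $p=2+\gamma$.
If $\widetilde g_n(x)\ne g^*(x)$, then $|\widetilde m_n(x)-m(x)|\ge|m(x)|$.
Since $|m|\le1$, the margin condition extends to all $t>0$.
By \eqref{excess}, \eqref{pointwise} and Markov's inequality,
\begin{align*}
\EXP\{L(\widetilde g_n)\}-L^*
&\le\int_{\{m\ne0\}}|m(x)|\min\Big\{1,\frac{C\varepsilon^p}{|m(x)|^p}\Big\}\mu(dx)\\
&\le c^*\varepsilon^{1+\gamma}+C\sum_{i\ge0}\varepsilon^p(2^i\varepsilon)^{1-p}\,c^*(2^{i+1}\varepsilon)^\gamma
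\le C'\varepsilon^{1+\gamma}.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}\label{s:lower}

All our examples are built on a finite set consisting of \emph{anchors} and \emph{probes}.
Each anchor $u$ has a sign $s(u)\in\{\pm1\}$, and each probe $x$ has a set $\Gamma(x)$ of anchors.
For distinct elements, define a symmetric function $\iota$ as follows.
It equals $1$ for two anchors of the same sign, $2$ for a probe $x$ and an anchor in $\Gamma(x)$, and $3$ for all other pairs.

For small $\eta\in(0,1)$, the matrix with unit diagonal and off-diagonal entries $-\eta\,\iota(u,v)$ is positive definite.
We may therefore identify the elements with unit vectors of $\ell_2$ such that $\|u-v\|^2=2+2\eta\,\iota(u,v)$.
Let $e_0$ be a unit vector orthogonal to all of them.
Given a pair $(X_0,Y)$ with $X_0$ in the finite set, we take
\begin{equation}\label{thick}
X=X_0+\sqrt\eta\,Ue_0,
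\end{equation}
where $U$ is uniform on $[0,1]$ and independent of $(X_0,Y)$.
Each element is thus replaced by a segment on which $m$ is constant.
We use the notation $\mu$, $\nu$ and $m$ on the finite set, too.
A sphere meets a line in at most two points, so every $H_x$ is continuous.

\begin{lemma}\label{l:template}
Assume \eqref{cstar}.
Let $k\ge1$, $0<\delta\le k^{-\theta}/2$ and $\beta=\delta^\gamma/2$, and suppose the following.
\begin{enumerate}
\item[(A)]
The anchors of each sign have total mass $(1-\beta)/2$.
Either $m(u)=c_1s(u)$ for all anchors, or all anchors have mass at least $1/(4k)$ and satisfy $|m(u)-c_1s(u)|\le c_1\delta$.
\item[(B)]
Every probe $x$ of positive mass satisfies
\[
\mu(\Gamma(x))\ge\frac1{4k},\qquad m(x)=\frac{\nu(\Gamma(x))}{\mu(\Gamma(x))},\qquad |m(x)|=c_1\delta .
\]
\end{enumerate}
Then the distribution of $(X,Y)$ belongs to $\Pc$, and $\mu\{m=0\}=0$.
\end{lemma}

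\begin{proof}
Fix an element $u$ of positive mass, and put $B_0=\{u\}$ and $B_i=\{u\}\cup\{v:\iota(u,v)\le i\}$.
Consider a ball centred on the segment of $u$.
If it meets no other segment, then \eqref{avg} is trivial.
Otherwise, for some $i\in\{1,2,3\}$, it contains the segments of $B_{i-1}$, the same fraction of each segment of $B_i\setminus B_{i-1}$, and no point of any other segment.
The average of $m$ over the ball is then a convex combination of the averages over $B_{i-1}$ and $B_i$.
So it suffices to check that
\begin{equation}\label{rings}
\Big|m(u)-\frac{\nu(B_i)}{\mu(B_i)}\Big|\le c_0\,\mu(B_{i-1})^\theta,\qquad i=1,2,3 .
\end{equation}
By the definition of $c_1$, we have $3c_1\le c_04^{-\theta}$ and $2c_1\delta\le c_0(4k)^{-\theta}$.

Let $u$ be an anchor.
For $i=1$, the left-hand side of \eqref{rings} vanishes in the first case of (A).
In the second case it is at most $2c_1\delta$, and $\mu(B_0)\ge1/(4k)$.
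For $i\ge2$ it is at most $3c_1$, and $\mu(B_{i-1})\ge1/4$.

Let $u$ be a probe.
Then $B_1=\{u\}$ and $B_2=\{u\}\cup\Gamma(u)$, so the left-hand side vanishes for $i=1,2$.
The two signs have equal mass, whence $|\EXP Y|\le c_1\delta$.
So for $i=3$ the left-hand side is at most $2c_1\delta$, and $\mu(B_2)\ge1/(4k)$.
This proves \eqref{avg}.

Finally, $|m|=c_1\delta$ on the probes, which have total mass $\beta$, and $|m|\ge c_1/2$ on the anchors.
Hence $\mu\{|m|\le t\}\le(2t/c_1)^\gamma\le c^*t^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(i)]
We use Assouad's method.
Put $k=\lceil(n\alpha^2)^{1/(2\theta+2)}\rceil$, $\delta=k^{-\theta}/4$ and $\beta=\delta^\gamma/2$.
For $j=1,\dots,k$, take two anchors $u_{j,s}$, $s=\pm1$, with sign $s$ and mass $(1-\beta)/(2k)$.
Take also one probe $x_j$ with mass $\beta/k$ and $\Gamma(x_j)=\{u_{j,1},u_{j,-1}\}$.
For $\omega\in\{\pm1\}^k$, let
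\[
m(u_{j,s})=c_1(s+\delta\omega_j),\qquad m(x_j)=c_1\delta\omega_j .
\]
By Lemma~\ref{l:template}, these distributions belong to $\Pc$.
The prototypes have the same distribution for all $\omega$, and we condition on them.

By Theorem~1 of Duchi, Jordan and Wainwright \cite{DuJoWa18}, an $\alpha$-LDP kernel $Q$ satisfies
\[
\KL(QP,QP')\le4(e^\alpha-1)^2\TV(P,P')^2
\]
for all distributions $P$ and $P'$, where $\KL$ is the Kullback--Leibler divergence and $\TV$ the total variation distance.
Flipping one coordinate of $\omega$ changes the distribution of $(X,Y)$ by $c_1\delta/k$ in total variation.
By the chain rule, the divergence between the corresponding distributions of $(Z_1,\dots,Z_n)$ is at most
\[
4(e^\alpha-1)^2n\,(c_1\delta/k)^2\le3n\alpha^2\delta^2/k^2\le3/16 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$.
Hence, for uniformly distributed $\omega$, the decision at any given point of the segment of $x_j$ differs from $\omega_j$ with probability at least $1/4$.
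By \eqref{excess}, the mean excess error probability is at least $\beta c_1\delta/4=c_1\delta^{1+\gamma}/8$.
Since $k\le2(n\alpha^2)^{1/(2\theta+2)}$, the assertion follows.
\end{proof}

For part (ii), we hide the anchors of positive mass among a large number of decoys.
The use of group privacy below goes back to the packing arguments for differential privacy, see \cite{HaTa10}.

Let $k\ge2$ be an integer, let $\delta\in[k^{-\theta}/16,k^{-\theta}/8]$ be rational, and put $\beta=\delta^\gamma/2$.
Let $K$ and $b$ be positive integers such that $K(1\pm\delta)/k$ are integers.
Call $1,\dots,2K$ \emph{slots}, and give $K$ of them the sign $s(i)=1$ and the others the sign $s(i)=-1$.
The anchors are the pairs $(i,l)$, $i\le2K$, $l\le b$, with sign $s(i)$.
The probes are all sets $x$ of anchors, with $\Gamma(x)=x$.

For $y=\pm1$, let $\pi_y$ be the uniform distribution on the sets of slots which contain exactly $K(1+y\delta)/k$ positive and $K(1-y\delta)/k$ negative slots.
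For $\omega\in\{1,\dots,b\}^{2K}$, call the anchors $(i,\omega_i)$ \emph{active}.
Let $\Pi_{\omega,y}$ be the distribution of a probe $x$ for which $\{i:(i,\omega_i)\in x\}$ has distribution $\pi_y$, and which contains each inactive anchor independently with probability $1/2$.
The supports of $\Pi_{\omega,1}$ and $\Pi_{\omega,-1}$ are disjoint.

Define the distribution $P_\omega$ as follows.
Active anchors have mass $(1-\beta)/(2K)$, inactive ones have mass zero, and $m(u)=c_1s(u)$ for all anchors.
On the probes, $\mu=\beta(\Pi_{\omega,1}+\Pi_{\omega,-1})/2$, and $m=yc_1\delta$ on the support of $\Pi_{\omega,y}$.
A probe $x$ in this support has $\mu(\Gamma(x))=(1-\beta)/k$, and the average of $m$ over $\Gamma(x)$ is $yc_1\delta$.
So $P_\omega\in\Pc$ by Lemma~\ref{l:template}.

For a decision function $g$, let $\overline g(x)\in[-1,1]$ be its average over the segment of the probe $x$.
By \eqref{excess}, under $P_\omega$,
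\begin{equation}\label{Delta}
L(g)-L^*\ge\frac{\beta c_1\delta}{2}\big(1-\Delta_\omega(g)\big),
\qquad
\Delta_\omega(g)=\frac12\sum_{y=\pm1}y\int\overline g\,d\Pi_{\omega,y}.
\end{equation}
We shall also use that sampling without replacement tends to sampling with replacement.
Let $\xi\sim\pi_y$, and let $I$ be a set of at most $N$ slots.
As $K\to\infty$ with $k$, $\delta$ and $N$ fixed,
\begin{equation}\label{limit}
\big(\IND_{\{i\in\xi\}}\big)_{i\in I}\ \longrightarrow\ \bigotimes_{i\in I}\text{Bernoulli}\Big(\frac{1+ys(i)\delta}{k}\Big)
\end{equation}
in total variation, uniformly in $I$.

\begin{proof}[Proof of Theorem~\ref{t:lower}(ii)]
Take $k=\lceil N^{1/(2\theta+1)}\rceil\ge2$.
The divergence of Bernoulli$(u)$ from Bernoulli$(v)$ is at most $(u-v)^2/(v(1-v))$.
So the divergence between the two limits in \eqref{limit} is at most $16N\delta^2/k\le1/4$, and their total variation distance is at most $8^{-1/2}$.
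Fix $K$ so large that, whenever $|I|\le N$, the distributions of $\xi\cap I$ under $\pi_1$ and $\pi_{-1}$ are within total variation distance $1/2$.
The number $b$ will be chosen last.

Expand $\overline g$ in the Walsh basis,
\[
\overline g(x)=\sum_E\widehat g(E)(-1)^{|E\cap x|},\qquad\sum_E\widehat g(E)^2\le1,
\]
where $E$ runs through the sets of anchors.
If $E$ contains an inactive anchor, then $(-1)^{|E\cap x|}$ has mean zero under $\Pi_{\omega,y}$.
For a set $F$ of slots, write $F_\omega=\{(i,\omega_i):i\in F\}$.
Then
\begin{equation}\label{walsh}
\Delta_\omega(g)=\sum_F\widehat g(F_\omega)\cdot\frac12\sum_{y=\pm1}y\int(-1)^{|F\cap\xi|}\,\pi_y(d\xi),
\end{equation}
and the factor multiplying $\widehat g(F_\omega)$ lies in $[-1,1]$.

Let $I$ be the set of slots whose active anchor occurs among the prototypes, so that $|I|\le N$.
The function
\[
\xi\mapsto\sum_{F\subset I}\widehat g(F_\omega)(-1)^{|F\cap\xi|}
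\]
depends only on $\xi\cap I$.
It takes values in $[-1,1]$, since it is the mean of $\overline g$ over all probes $x$ with $x\cap I_\omega=(\xi\cap I)_\omega$.
By the choice of $K$, the terms with $F\subset I$ contribute at most $1/2$ to \eqref{walsh}.
Therefore
\begin{equation}\label{rem}
\Delta_\omega(g)\le\frac12+\Xi,\qquad \Xi=\sum_{F\not\subset I}|\widehat g(F_\omega)| .
\end{equation}

Now let $\omega$ be uniformly distributed, and let $g$ be the classifier computed from the release $Z$ and the prototypes.
For each prototype, record its variable $U$ in \eqref{thick}, whether it is an anchor or a probe, and its slot if it is an anchor.
This record $\mathcal G$ is independent of $\omega$ and determines $I$.
The anchors among the prototypes are determined by $\mathcal G$ and $(\omega_i)_{i\in I}$.
Given $\mathcal G$ and $\omega$, the probes among the prototypes are independent, and the distribution of each is at most $4^K$ times the uniform distribution on all probes.

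Consider a second experiment, with expectation $\EXP_0$, in which these probes are independent and uniform and $\D_n$ is replaced by a fixed data set.
By differential privacy, applied $n$ times, the replacement changes conditional probabilities for $Z$ by a factor of at most $e^{n\alpha}$.
Thus
\[
\EXP\,\Xi\le4^{KN}e^{n\alpha}\,\EXP_0\,\Xi .
\]
In the second experiment, given $\mathcal G$, $(\omega_i)_{i\in I}$, the prototypes and $Z$, the remaining coordinates of $\omega$ are still independent and uniform.
For $F\not\subset I$, the set $F_\omega$ is then uniformly distributed over at least $b$ different sets.
Since $\sum_E\widehat g(E)^2\le1$, the conditional mean of $|\widehat g(F_\omega)|$ is at most $b^{-1/2}$.
There are $4^K$ sets $F$, and so
\[
\EXP\,\Xi\le4^{K(N+1)}e^{n\alpha}b^{-1/2}\le1/4
\]
for sufficiently large $b$.
By \eqref{Delta} and \eqref{rem}, the mean excess error probability is at least $\beta c_1\delta/8=c_1\delta^{1+\gamma}/16$.
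Since $k\le2N^{1/(2\theta+1)}$, the assertion follows.
\end{proof}

\subsection{Proof of Proposition \ref{p:voronoi}}

\begin{proof}
Take the distribution $P_\omega$ of Section~\ref{s:lower} with $k=2$ and $b=1$.
Then $\delta\le1/8$ does not depend on $N$, anchors may be identified with slots, and $\Pi_{\omega,y}=\pi_y$.
Let $g$ be constant on the Voronoi cells of $N$ nuclei from $\supp(\mu)$, ties being broken by indices.

Consider the point $x+\sqrt\eta\,ue_0$, where $u\in[0,1]$ is fixed and $x\sim\pi_y$.
The probability that a nucleus lies on the segment of $x$ is at most $N$ times the largest atom of $\pi_y$, which tends to zero as $K\to\infty$.
Rank the nuclei by the distance of their coordinate $U$ from $u$, again breaking ties by indices.
Outside the exceptional event, the nearest nucleus is the first one in this ranking that belongs to an anchor in $x$, or the first of all if there is none.
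It is therefore determined by the first member of a fixed list of at most $N$ distinct slots that belongs to $x$.

Couple the two limits in \eqref{limit} slot by slot.
A slot belongs to both sets with probability $(1-\delta)/2$, to neither with probability $(1-\delta)/2$, and to exactly one with probability $\delta$.
The first members differ with probability at most $\delta\sum_{i\ge0}2^{-i}=2\delta\le1/4$.
Integrating over $u$, we obtain $\Delta_\omega(g)\le1/4+o(1)$ as $K\to\infty$, uniformly in the nuclei and in $g$.
For large $K$, \eqref{Delta} gives $L(g)-L^*\ge c_1\delta^{1+\gamma}/8$.
\end{proof}

\end{document}
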